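# On the Round Complexity of Network Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso (nLasso) learns one model per node of a graph and is usually solved by message passing. Its convergence guarantees concern sums over all $n$ nodes. For a single node, they give at best an error of order $\sqrt n/K$ after $K$ rounds. We determine the optimal node-wise error among all message passing methods, up to constant factors. For scalar signals and for the $\ell_1$ penalty it is $(\log n)/K$, and a deterministic flow method attains it with messages of $O(\log K)$ bits. For every penalty norm that is not an $\ell_1$ norm in some basis, including the Euclidean norm of the original nLasso, it is $\sqrt n/K$. Our method extends to partially labeled graphs and to arbitrary convex losses.

## 1. Introduction

The nLasso couples local models by penalizing their total variation (TV) over a graph [2]. Jung [1] identified its dual with a minimum-cost flow problem, and interpreted the primal-dual method of [4] as a distributed flow algorithm. This duality was later extended to vector-valued models in federated learning [3].

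The objective error of that algorithm decays like $1/K$, and chain graphs are used in [1, 5] to argue that this rate is optimal. The objective, however, is a sum over the whole network, while each node only uses its own model. The best general node-wise guarantee we know of comes from accelerated dual methods [6]. It requires about $\sqrt n$ rounds for constant accuracy. We ask how many rounds are really needed until *every* node knows its own nLasso value.

Locality of network optimization is studied in [7] for smooth costs, using spectral properties of the graph. In contrast, we treat a non-smooth problem on arbitrary graphs. Short augmenting paths yield locality for flow-based clustering [8]. The closest distributed result concerns local densities, which are particular nLasso solutions. They can be approximated to relative error $\eta$ in $O(\eta^{-2}\log^2 n)$ rounds with unbounded messages, or in $\mathrm{poly}(\log n,1/\eta)\,2^{O(\sqrt{\log n})}$ rounds with short ones [9]. Pointwise formulas for the exact TV denoiser are given in [15].

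Area convexity [10] gives iteration counts of order $1/\eta$, up to logarithms, for approximating the optimal congestion of a flow. Our goal differs in that every coordinate of the primal solution must be accurate. Still, the exponentially weighted quadratic regularizer of [10] inspired our potential function. We also use smoothing with momentum [11], the reduction of TV minimization to minimum cuts [12, 13], and parallel drawings from rigidity theory [14].

We prove the following results.

- Scalar nLasso can be solved to accuracy $\eta$ at every node in $O((\Lambda/\eta)\log n)$ rounds, where $\Lambda$ bounds the edge capacity at a node. This is optimal.
- Every penalty norm that is not an $\ell_1$ norm in some basis requires $\Theta((\Lambda/\eta)\sqrt n)$ rounds.
- On partially labeled graphs, the number of rounds is controlled by flows from the unlabeled nodes to the sampling set.
- For arbitrary convex losses, every node attains a small backward error.

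**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the penalty norm on $\mathbb R^d$. The unit ball of the dual of $\|\cdot\|$ is $D$. For a convex $f:\mathbb R\to\mathbb R$, the right derivative is $f'$. We set $\varphi(\xi):=\max\{-1,\min\{1,\xi\}\}$.

## 2. Recovering Graph Signals by Message Passing

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be an undirected graph with at most $n$ nodes and positive edge weights. Labels $z_i\in\mathbb R^d$ are observed on a sampling set $\mathcal M\subseteq\mathcal V$. With the capacities $c_{ij}:=\lambda W_{ij}$, an nLasso solution $x^*$ minimizes

$$
\mathcal L(x):=\sum_{i\in\mathcal V}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E}c_{ij}\|x_i-x_j\|. \tag{1}
$$

Unless stated otherwise, $f_i(x)=\frac12|x-z_i|^2$ for $i\in\mathcal M$, and $f_i=0$ for $i\notin\mathcal M$. The problem studied in [1] is the case $d=1$. We fix $\Lambda>0$ such that

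$$
\sum_j c_{ij}\le\Lambda\quad\text{for all } i\in\mathcal V. \tag{2}
$$

In one *round*, each node sends a message to each neighbour. Our lower bounds allow unbounded messages, unbounded computation, shared randomness and full knowledge of the weighted graph. They use only that the output $\hat x_i$ after $K$ rounds does not depend on labels at distance greater than $K$ from $i$. In our algorithms, a node knows only its loss, its incident capacities and a few global parameters such as $n$ and $\Lambda$.

The optimal node-wise error is

$$
\mathrm{Err}(n,K):=\inf\ \sup\ \max_{i}\ \mathbb E\,|\hat x_i-x_i^*|.
$$

The infimum is over all $K$-round methods. The supremum is over all instances with at most $n$ nodes that satisfy (2) and $\mathcal M=\mathcal V$.

**Definition.** A *flow* assigns vectors $y_{ij}=-y_{ji}$ to the edges. Its net outflow at $i$ is $\operatorname{div}_i y:=\sum_j y_{ij}$. It is *aligned* with a signal $x$ if, on every edge,

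$$
y_{ij}\in c_{ij}D\quad\text{and}\quad\langle y_{ij},x_i-x_j\rangle=c_{ij}\|x_i-x_j\|.
$$

For $d=1$, this means $|y_{ij}|\le c_{ij}$, with $y_{ij}=c_{ij}$ whenever $x_i>x_j$.

## 3. Network Lasso and its Round Complexity

By the duality between nLasso and flows [1, 3], a signal $x^*$ minimizes (1) if and only if some flow $y^*$ aligned with it satisfies

$$
0\in\partial f_i(x_i^*)+\operatorname{div}_i y^*\quad\text{for all } i. \tag{3}
$$

For $\mathcal M=\mathcal V$, this reads $z=x^*+\operatorname{div}y^*$.

**Theorem 1.** *Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $n$ be sufficiently large and $1\le K\le n^{2/3}$. Up to constants that depend only on the norm, the following hold.*

*(a) If $\|\cdot\|$ is the $\ell_1$ norm, then*

$$\mathrm{Err}(n,K)\asymp\Lambda\min\{1,(\log n)/K\}.$$

*(b) If $\|\cdot\|$ is not of the form $x\mapsto\|Tx\|_1$ with $T$ invertible, then*

$$\mathrm{Err}(n,K)\asymp\Lambda\min\{1,\sqrt n/K\}.$$

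*Moreover, for $d=1$, $\mathcal M=\mathcal V$ and all $n,K\ge1$, a deterministic $K$-round method achieves*

$$
|\hat x_i-x_i^*|\le 664\,\Lambda\ln(3n)/K\quad\text{for every node } i. \tag{4}
$$

*The first message of node $i$ is an integer nearest to $z_i/(4\Lambda)$. All later messages have $O(\log K)$ bits.*

Part (b) covers all $\ell_p$ norms with $1<p<\infty$ in dimension $d\ge2$. Its hypothesis is invariant under linear changes of coordinates, so it also holds for any fixed positive definite quadratic loss. For the remaining norms $\|Tx\|_1$, part (a) applies when the squared loss is measured in the coordinates $Tx$.

In (4), and in the method, $n$ can be replaced by any bound on the size of the balls of radius $K+1$. On an image grid, the error at every pixel is therefore $O(\Lambda\log(2K)/K)$, whatever the size of the image.

For an unweighted graph of maximum degree $\Delta$, take $z_i=\deg(i)/2$ and $c_{ij}=1/2$. Then $x^*$ is the load vector of smallest norm among all fractional orientations, which is the vector of local densities [9]. Theorem 1 computes it to additive error $\eta$ in $O((\Delta/\eta)\log n)$ rounds with short messages. Non-isolated nodes have density at least $1/2$, so for bounded degree this improves both bounds of [9].

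## 4. Statistical Aspects

Let $d=1$, and suppose that only some nodes are labeled. We measure the quality of the sampling set through the capacity that an optimal flow leaves unused. Write $\partial S$ for the set of edges leaving $S\subseteq\mathcal V$.

**Theorem 2.** *Let $x^*\in[0,1]^{\mathcal V}$ and an aligned flow $y^*$ satisfy (3). Suppose that the nodes know numbers $A>0$ and $\Gamma\ge1$ such that*

$$
\Lambda|S|-A|S\cap\mathcal M|\le\Gamma\sum_{e\in\partial S}(c_e-|y_e^*|)\quad\text{for all } S\subseteq\mathcal V. \tag{5}
$$

*Then, for $0<\eta<1$, a deterministic method achieves $\max_i|\hat x_i-x_i^*|\le\eta$ within*

$$O\big((A/\eta+\Gamma\log(2/\eta))\log(3n)\big)\ \text{rounds}.$$

The analysis in [1] considers clustered signals whose optimal flow saturates no edge inside a cluster. The next corollary uses a quantitative form of this condition.

**Corollary 3.** *Let $x^*\in[0,1]^{\mathcal V}$ and an aligned flow $y^*$ satisfy (3), and let $\mu,\chi\in(0,1]$ be known. Suppose that $\mathcal V$ is partitioned into clusters $\mathcal C$ with $|\mathcal C\cap\mathcal M|\ge\mu|\mathcal C|$. Suppose also that, for each $S\subseteq\mathcal C$, the unused capacity between $S$ and $\mathcal C\setminus S$ is at least $\chi\Lambda\min\{|S|,|\mathcal C\setminus S|\}$. Then every node reaches accuracy $\eta$ within*

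$$O\big(\mu^{-1}(\Lambda/\eta+\chi^{-1}\log(2/\eta))\log(3n)\big)\ \text{rounds}.$$

*Proof.* For $S\subseteq\mathcal C$ we have $|S\cap\mathcal M|\ge\mu|\mathcal C|-|\mathcal C\setminus S|$. Hence $|S|-|S\cap\mathcal M|/\mu\le\min\{|S|,|\mathcal C\setminus S|\}/\mu$. Summing over the clusters gives (5) with $A=\Lambda/\mu$ and $\Gamma=1/(\chi\mu)$. ∎

Without a condition such as (5), solutions can be non-unique or unstable. We can then still bound the backward error at every node.

**Theorem 4.** *Let the losses $f_i:\mathbb R\to\mathbb R$ be arbitrary convex functions. Let $0<\varepsilon\le1$ and $J\in\mathbb N$. Let $x^+$ and $x^-$ be any minimizers over $[0,1]^{\mathcal V}$ of*

$$\mathcal L(x)-\varepsilon\Lambda\sum_i x_i\qquad\text{and}\qquad\mathcal L(x)+\varepsilon\Lambda\sum_i x_i,$$

*respectively. A deterministic method with $O(\log(2/\varepsilon))$-bit messages achieves*

$$
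x_i^--2^{-J}\le\hat x_i\le x_i^++2^{-J}\quad\text{for all } i
$$

*within $J(40\varepsilon^{-1}\ln(3n)+2)$ rounds.*

## 5. Computational Aspects

All our scalar methods are built from one *threshold test*. Each node $i$ holds a threshold $\tau_i$ and knows the thresholds of its neighbours. Given a tolerance $\varepsilon\in(0,1]$, set

$$Q:=\lceil4/\varepsilon\rceil,\qquad T:=\lfloor40\varepsilon^{-1}\ln(3n)\rfloor+1.$$

Let $[\cdot]_Q$ round to a nearest multiple of $1/Q$, and let $\Pi$ be the projection onto $[0,1]$. Starting from $u^{(0)}=s^{(0)}=0$, iterate for $t=0,\dots,T-1$:

$$
y_{ij}^{(t)}:=\begin{cases}c_{ij}\,\varphi\big(u_i^{(t)}+s_i^{(t)}-u_j^{(t)}-s_j^{(t)}\big)&\text{if }\tau_i=\tau_j,\\ c_{ij}\operatorname{sign}(\tau_i-\tau_j)&\text{otherwise,}\end{cases} \tag{6}
$$

$$
s_i^{(t+1)}:=\Pi\Big(s_i^{(t)}-\Big[\frac{f_i'(\tau_i)+\operatorname{div}_i y^{(t)}}{2\Lambda}\Big]_Q\Big), \tag{7}
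$$

$$
u_i^{(t+1)}:=u_i^{(t)}+s_i^{(t+1)}. \tag{8}
$$

Node $i$ answers *high* if $u_i^{(T)}>T/2$, and *low* otherwise.

We can read $s_i$ as a fractional vote that the value at $i$ exceeds $\tau_i$, and $u_i$ as the running tally. The update (6) sends flow from larger to smaller tallies. The update (7) adjusts the vote according to the violation of (3). Each iteration takes one round, in which node $i$ sends $Qs_i\in\{0,\dots,Q\}$. Its neighbours keep the tally themselves.

The key fact is that a node with a margin casts only boundedly many wrong votes, however long the iteration runs.

**Proposition 5.** *Let $y^\circ$ be a flow aligned with a signal $x$.*

*(a) Suppose that $f_i'(\tau_i)+\operatorname{div}_i y^\circ\ge\varepsilon\Lambda$ whenever $x_i\le\tau_i$, and that $x_j>\tau_i$ for all neighbours $i,j$ with $\tau_i<\tau_j$. Then every node with $x_i\le\tau_i$ satisfies*

$$u_i^{(t)}\le20\varepsilon^{-1}\ln(3n)\quad\text{for all } t,$$

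*and therefore answers low.*

*(b) Suppose that $f_i'(\tau_i)+\operatorname{div}_i y^\circ\le-\varepsilon\Lambda$ whenever $x_i>\tau_i$, and that $x_i\le\tau_j$ for all neighbours $i,j$ with $\tau_i<\tau_j$. Then every node with $x_i>\tau_i$ satisfies $t-u_i^{(t)}\le20\varepsilon^{-1}\ln(3n)$ for all $t$, and therefore answers high.*

The proof is in Section 8. We now derive the upper bounds from it.

**Proof of Theorem 2.** By (5) and the max-flow min-cut theorem, there is a flow $\psi$ with

$$
|\psi_e|\le\Gamma(c_e-|y_e^*|),\qquad\operatorname{div}_i\psi\ge\Lambda-A\,\mathbf 1_{\mathcal M}(i).
$$

This flow is used only in the analysis. The nodes maintain a common step $h$ and estimates $q_i$ with

$$
q_i\in h\mathbb Z,\qquad q_i-h<x_i^*\le q_i+h. \tag{9}
$$

Initially $h=1$ and $q=0$. One stage runs two tests, with thresholds $\tau=q+h/4$ and $\tau=q-h/4$. Both use $\varepsilon:=\min\{1/\Gamma,h/(4A)\}$.

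The flows $y^*\pm\varepsilon\psi$ respect the capacities and agree with $y^*$ on saturated edges. They are therefore aligned with $x^*\pm h/4$. If $x_i^*+h/4\le\tau_i$, then (3) gives

$$
f_i'(\tau_i)+\operatorname{div}_i(y^*+\varepsilon\psi)\ge(h/4-\varepsilon A)\mathbf 1_{\mathcal M}(i)+\varepsilon\Lambda\ge\varepsilon\Lambda.
$$

In the same way, $x_i^*-h/4>\tau_i$ gives $f_i'(\tau_i)+\operatorname{div}_i(y^*-\varepsilon\psi)\le-\varepsilon\Lambda$. If $\tau_i<\tau_j$, then $q_j\ge q_i+h$, and (9) yields

$$
x_j^*+h/4>q_i+h/4\ge\tau_i,\qquad x_i^*-h/4\le q_j-h/4\le\tau_j.
$$

So Proposition 5(a) applies to $x^*+h/4$, and Proposition 5(b) applies to $x^*-h/4$. The answer high thus implies $x_i^*>\tau_i-h/4$, and the answer low implies $x_i^*\le\tau_i+h/4$. Node $i$ updates as follows.

- If it answers high at $q_i+h/4$, then $x_i^*\in(q_i,q_i+h]$, and it adds $h/2$ to $q_i$.
- Otherwise, if it answers low at $q_i-h/4$, then $x_i^*\in(q_i-h,q_i]$, and it subtracts $h/2$.
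- Otherwise $x_i^*\in(q_i-h/2,q_i+h/2]$, and it keeps $q_i$.

Now (9) holds with $h/2$ in place of $h$. One more round per stage tells the neighbours the current estimates, so a stage takes at most $83\varepsilon^{-1}\ln(3n)$ rounds. We stop when $h\le\eta$. Summing $1/\varepsilon\le\Gamma+4A/h$ over the stages proves the claim. ∎

**Proof of the upper bounds in Theorem 1.** For $d=1$ and $\mathcal M=\mathcal V$, the stages above work with $\psi=0$, $A=\Lambda$ and $\Gamma=1$. By (3), $|x_i^*-z_i|\le\Lambda$. So (9) holds with $h=4\Lambda$ when $q_i$ is a multiple of $4\Lambda$ nearest to $z_i$.

From this start, $J$ stages take at most $83\cdot2^J\ln(3n)$ rounds and leave an error of at most $4\Lambda2^{-J}$. Choose the largest $J\ge0$ with $83\cdot2^J\ln(3n)\le K$, or $J=0$ if there is none. This gives (4). For the $\ell_1$ penalty, the coordinates are treated separately.

To replace $n$ by the size of a ball, restrict the graph to the nodes within distance $K+1$ of $i$. At distance $K+1$, subtract from each label the outflow of $y^*$ along the deleted edges. By (3), the solution on the ball is unchanged. The output at $i$ is unchanged as well.

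For a general norm, let $R:=\max_{y\in D}|y|$. The output $z_i$ has error at most $R\Lambda$. To obtain the bound of order $\Lambda\sqrt n/K$, minimize $\frac12|z-\operatorname{div}y|^2$ subject to $y_e\in c_eD$ by the accelerated projected gradient method. Use the variables $y_e/\sqrt{c_e}$ and start from zero. Each iteration takes one round.

The gradient is $2\Lambda$-Lipschitz, and the squared distance to an optimum is at most $R^2n\Lambda/2$. By [6, Thm. 4.4], the objective error after $K$ iterations is at most $2R^2n\Lambda^2/(K+1)^2$. Since $x^*$ is the point of smallest norm in the convex set of feasible vectors $z-\operatorname{div}y$, this error is at least $\frac12|z-\operatorname{div}y^{(K)}-x^*|^2$. Hence every node has error at most $2R\Lambda\sqrt n/K$. ∎

**Proof of Theorem 4.** Each node keeps a dyadic interval $[l_i,r_i]$, initially $[0,1]$, with $l_i\le x_i^+$ and $r_i\ge x_i^-$. In each stage it tests the midpoint $\tau_i$. It keeps the upper half after the answer high, and the lower half after the answer low.

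Optimality of $x^+$ gives an aligned flow $y^+$ and subgradients $p_i\in\partial f_i(x_i^+)$ with $p_i+\operatorname{div}_i y^+\ge\varepsilon\Lambda$ whenever $x_i^+<1$. If $x_i^+\le\tau_i$, then $x_i^+<1$ and $f_i'(\tau_i)\ge p_i$. All intervals have equal length, so $\tau_i<\tau_j$ implies $\tau_i<l_j\le x_j^+$. Proposition 5(a) now shows that the answer high implies $x_i^+>\tau_i$.

Likewise, Proposition 5(b) applied to $x^-$ shows that the answer low implies $x_i^-\le\tau_i$. Both invariants persist. After $J$ stages, any $\hat x_i\in[l_i,r_i]$ satisfies the claim. ∎

## 6. Worst-Case Networks

Suppose that two label vectors agree within distance $K$ of a node, and that their solutions differ by $\beta$ at that node. The output there has the same distribution on both inputs, so the expected error is at least $\beta/2$ on one of them. We construct such pairs with unit capacities and bounded degree. Scaling labels and capacities together gives any $\Lambda$.

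**Proof of the lower bound in Theorem 1(a).** It suffices to use one coordinate. Put

$$J:=\lfloor(\log_2n)/4\rfloor,\qquad\ell:=\lceil(K+2)/J\rceil,\qquad\beta:=1/(2\ell).$$

Take a complete binary tree with $J$ levels and replace each node by a downward path of $\ell$ nodes. The resulting tree has degree at most three and at most $2^J\ell\le n$ nodes. Its leaves are at distance $J\ell-1>K$ from the root.

Send flow upward so that every non-leaf node absorbs $\beta$, drawing equally on its children. Let $F_j$ be the flow leaving the top of a path on level $j$. Then $F_0=0$ and $F_{j+1}=(F_j+1/2)/2$. Hence $F_j\le1/2$, and no edge carries more than one unit.

Give the leaves the label $F_{J-1}+1/2$ and all other nodes the label zero. By (3), the solution is the constant $\beta$. When all labels are zero, the solution is zero. Since $\beta$ is at least a constant times $\min\{1,(\log n)/K\}$, the bound follows. ∎

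For the norms in Theorem 1(b), a saturated edge can still transmit flow perpendicular to the signal difference across it. We use this to build a lever, which turns a small displacement of many distant nodes into a large displacement of one node. The construction is in Section 8.

## 7. Conclusion

At fixed node-wise accuracy, scalar and $\ell_1$ nLasso need $\Theta(\log n)$ rounds of message passing, while Euclidean nLasso needs $\Theta(\sqrt n)$. The choice of penalty thus decides whether a node can learn its model from a neighbourhood of logarithmic radius. We leave open whether the unmodified iteration of [1] admits a node-wise bound with logarithmic dependence on $n$. It would also be interesting to classify $\ell_1$ penalties combined with quadratic losses that couple the coordinates.

## 8. Supplementary Material

### Proof of Proposition 5

We prove (a) for an arbitrary initial vote $s^{(0)}\in[0,1]^{\mathcal V}$. Let $U:=\{i:x_i\le\tau_i\}$. Let $\mathcal E_U$ be the set of edges inside $U$ whose endpoints have equal thresholds.

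If $i\in U$ and $\{i,j\}\in\mathcal E\setminus\mathcal E_U$, then

$$
y_{ij}^{(t)}\ge y_{ij}^\circ. \tag{10}
$$

Indeed, if $\tau_j<\tau_i$, then $y_{ij}^{(t)}=c_{ij}$. In the other cases $x_j>\tau_i\ge x_i$, so $y_{ij}^\circ=-c_{ij}$.

Fix $t$ and write $u=u^{(t)}$, $s=s^{(t)}$, $y=y^{(t)}$ and $\sigma=s^{(t+1)}$. Put $a:=\varepsilon/20$ and $\omega_i:=e^{au_i}$. We will use $|e^v-1|\le\frac32|v|$ for $|v|\le2a$.

**Nodes.** Rounding changes the numerator in (7) by at most $\Lambda/Q\le\varepsilon\Lambda/4$. The projection satisfies $\Pi(v)(\Pi(v)-v)\le0$. Together with (10) and the margin assumption, this gives, for $i\in U$,

$$
\Lambda\big(\sigma_i^2-s_i^2+(\sigma_i-s_i)^2\big)\le-\sigma_i\Big(\tfrac34\varepsilon\Lambda+\sum_{j:\{i,j\}\in\mathcal E_U}(y_{ij}-y_{ij}^\circ)\Big). \tag{11}
$$

**Edges.** Orient each edge $e=(i,j)$ of $\mathcal E_U$ arbitrarily, and put $\theta:=y_{ij}^\circ/c_{ij}\in[-1,1]$. With $\zeta$ uniform on $[-1,1]$, define

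$$
H_e(u):=\frac1a\,\mathbb E\big[|X|-\theta X\big]\ge0,\qquad X:=e^{a(u_i-\zeta)}-e^{au_j}.
$$

Let $\xi_r:=u_i-u_j+r(\sigma_i-\sigma_j)$ and $\tilde\xi:=u_i+s_i-u_j-s_j$. We differentiate along $u+r\sigma$ for $0\le r\le1$:

$$
\frac{d}{dr}H_e(u+r\sigma)=\mathbb E\Big[\big(\operatorname{sign}(\xi_r-\zeta)-\theta\big)\big(\omega_i\sigma_ie^{a(r\sigma_i-\zeta)}-\omega_j\sigma_je^{ar\sigma_j}\big)\Big].
$$

Both exponentials are within $3a$ of one, and $\mathbb E\operatorname{sign}(\xi-\zeta)=\varphi(\xi)$. With $\bar\varphi:=\int_0^1\varphi(\xi_r)\,dr$, we obtain

$$
H_e(u+\sigma)-H_e(u)\le(\bar\varphi-\theta)(\omega_i\sigma_i-\omega_j\sigma_j)+6a(\omega_i\sigma_i+\omega_j\sigma_j). \tag{12}
$$

Next we replace $\bar\varphi$ by $\varphi(\tilde\xi)=y_{ij}/c_{ij}$. If $|\xi_0|\ge2$, the two are equal, because $\xi_r$ and $\tilde\xi$ are within distance one of $\xi_0$.

Suppose that $|\xi_0|<2$. An antiderivative $G$ of $\varphi$ is convex and has a 1-Lipschitz derivative. Therefore

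$$
\begin{aligned}
(\bar\varphi-\varphi(\tilde\xi))(\sigma_i-\sigma_j)&=G(\xi_1)-G(\xi_0)-G'(\tilde\xi)(\xi_1-\xi_0)\\
&\le\tfrac12(\xi_1-\tilde\xi)^2\le(\sigma_i-s_i)^2+(\sigma_j-s_j)^2.
\end{aligned}
$$

Multiply this by $\omega_*:=\min\{\omega_i,\omega_j\}$. We have $0\le\omega_k-\omega_*\le2a\omega_k$ for $k\in\{i,j\}$, and $|\bar\varphi-\varphi(\tilde\xi)|\le2$. Hence

$$
(\bar\varphi-\varphi(\tilde\xi))(\omega_i\sigma_i-\omega_j\sigma_j)\le\sum_{k\in\{i,j\}}\omega_k\big((\sigma_k-s_k)^2+4a\sigma_k\big).
$$

In both cases, (12) yields

$$
\begin{aligned}
c_e\big(H_e(u+\sigma)-H_e(u)\big)\le{}&(y_{ij}-y_{ij}^\circ)(\omega_i\sigma_i-\omega_j\sigma_j)\\
&+c_e\sum_{k\in\{i,j\}}\omega_k\big((\sigma_k-s_k)^2+10a\sigma_k\big).
\end{aligned}\tag{13}
$$

**The potential.** Define

$$
\Psi_t:=\Lambda\sum_{i\in U}e^{au_i^{(t)}}\big(1+(s_i^{(t)})^2\big)+\sum_{e\in\mathcal E_U}c_eH_e(u^{(t)}).
$$

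In one iteration, the term of node $i$ grows by at most $\Lambda\omega_i(\sigma_i^2-s_i^2+3a\sigma_i)$. Multiply (11) by $\omega_i$ and sum over $U$. Then add the sum of (13) over $\mathcal E_U$. The terms containing $y-y^\circ$ cancel exactly. By (2), the terms $(\sigma_i-s_i)^2$ from (11) dominate those from (13). What remains is

$$
\Psi_{t+1}-\Psi_t\le\Lambda\big(13a-\tfrac34\varepsilon\big)\sum_{i\in U}\omega_i\sigma_i\le0.
$$

Since $H_e(0)\le3/2$ and $\sum_ec_e\le n\Lambda/2$, we have $\Psi_0\le3n\Lambda$. So $e^{au_i^{(t)}}\le\Psi_t/\Lambda\le3n$ for all $i\in U$, which proves (a).

For (b), take $U:=\{i:x_i>\tau_i\}$. Inequality (10) is now reversed. If $\tau_j>\tau_i$, then $y_{ij}^{(t)}=-c_{ij}$. In the other cases $x_j\le\tau_i<x_i$, so $y_{ij}^\circ=c_{ij}$. The argument above then applies to $1-s^{(t)}$, $t-u^{(t)}$, $-y^{(t)}$, $-y^\circ$ and $-f_i'(\tau_i)$. ∎

### Proof of the lower bound in Theorem 1(b)

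All constants depend only on the norm.

**Step 1: round directions.** Call $v\ne0$ *round* if $D$ contains a Euclidean ball of positive radius that touches the hyperplane $\{y:\langle y,v\rangle=\|v\|\}$. Nonzero multiples of a round vector are round.

Let $D'\supseteq D$ be the intersection of the half-spaces $\{y:\langle y,v\rangle\le\|v\|\}$ over all round $v$. The largest ball in $D$ around an interior point $y$ touches a supporting hyperplane, whose normal is round. Thus $\operatorname{dist}(y,\partial D')=\operatorname{dist}(y,\partial D)$. By continuity $\partial D\subseteq\partial D'$, and by convexity $D'=D$.

In particular, the round vectors span $\mathbb R^d$. If they lay on only $d$ lines, then $D$ would be a parallelotope and the norm would have the excluded form. So there are $d+1$ pairwise non-parallel round vectors. Rescaling a minimal dependent subfamily gives round vectors with

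$$
v_1+\dots+v_m=0,\qquad m\ge3. \tag{14}
$$

Any two of them are independent, and every linear relation among them is a multiple of (14). We normalize so that $w:=4v_1$ has $|w|=1$.

For $v\in\{\pm v_1,\dots,\pm v_m\}$, choose touching points $Y(v)$ with $Y(-v)=-Y(v)$. For some $\rho>0$, the body $D$ contains the balls of radius $\rho$ around the origin and around each point $Y(v)-\rho v/|v|$. Since $g^2+(\rho-g^2/\rho)^2\le\rho^2$ for $0\le g\le\rho$, we have

$$
Y(v)+\delta-\frac{g^2}{\rho}\frac v{|v|}\in D\qquad\text{whenever }\delta\perp v\text{ and }|\delta|\le g\le\rho. \tag{15}
$$

**Step 2: a rigid gadget.** The gadget is the image of the grid graph $\{0,\dots,4\}^m$ under $k\mapsto\sum_lk_lv_l$. Let $P\subset\mathbb R^d$ be its node set. It contains $0$, $w/4$, $w/2$ and $w$.

Suppose that $u:P\to\mathbb R^d$ is such that $u_p-u_{p'}$ is a multiple of $p-p'$ on every edge. We claim that $u_p=\alpha p+u_0$ for a scalar $\alpha$. Pull $u$ back to the grid and write $u(k+e_l)-u(k)=\alpha_l(k)v_l$. Going around the squares of the grid, pairwise independence shows that $\alpha_l(k)$ depends only on $k_l$.

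For $k\in\{0,\dots,3\}^m$, the grid points $k$ and $k+(1,\dots,1)$ have the same image. Hence $\sum_l\alpha_l(k_l)v_l=0$, and so $\alpha_1(k_1)=\dots=\alpha_m(k_m)$. As $k$ is arbitrary, the claim follows.

Call a flow on the gadget *perpendicular* if $\delta_{pp'}\perp p-p'$ on every edge. The maps $u$ above form the orthogonal complement of the divergences of perpendicular flows. Therefore every $b:P\to\mathbb R^d$ with

$$
\sum_pb_p=0\qquad\text{and}\qquad\sum_p\langle b_p,p\rangle=0 \tag{16}
$$

is the divergence of a perpendicular flow, which can be chosen linearly in $b$.

**Step 3: the network.** Let $\kappa$ be a small constant power of two, fixed in Step 5. Let $J\ge1$, and let $\beta$ be a power of two with

$$
\kappa2^{-J}\le\beta\le\kappa,\qquad(K+1)\beta^2\le\kappa^22^J. \tag{17}
$$

For $0\le j\le J$, put

$$
\gamma_j:=\max\{\beta2^{-\lfloor j/4\rfloor},\ \kappa2^{j-J}\},\qquad r_j:=\beta^22^{-j}/\gamma_j.
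$$

Then $\gamma_{j+1}/\gamma_j\in\{\frac12,1,2\}$, so $r_{j+1}/r_j\in\{1,\frac12,\frac14\}$. Also $r_0=\beta$, $(K+1)r_J\le\kappa$, and

$$
r_j\le\beta2^{-3j/4}\le\gamma_j\le\kappa,\qquad\sum_j\gamma_j\le10\kappa,\qquad\sum_j2^jr_j^2\le4\beta^2. \tag{18}
$$

For $0\le j<J$, level $j$ consists of $2^j$ copies of the gadget. Each copy has the *entry* $w$, the *exit* $(r_{j+1}/r_j)w$ and the *anchor* $0$. Level $J$ consists of $2^J$ paths of $K+1$ nodes, whose entries are their first nodes. Join each exit to two entries on the next level, as in a binary tree. Attach a further path of $K+1$ nodes to each anchor. All capacities are one, and the degrees are bounded.

Define a signal $x$ as follows. It equals $r_jp$ at the node $p$ of a gadget on level $j$. It equals $r_Jw$ on level $J$, and zero on the anchor paths. It is thus constant across every edge outside the gadgets. Set $y_{pp'}:=Y(p-p')$ on gadget edges and $y:=0$ elsewhere. This flow is aligned with $x$.

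We will construct a flow $\delta$ such that $y_e+\delta_e\in D$ on all edges, and $\operatorname{div}_i\delta=x_i$ at all nodes except the far ends of the paths.

**Step 4: conservation.** Put $C_1:=\sum_{p\in P}|p|^2$ and $C_2:=\rho^{-1}\sum|p-p'|$, where the second sum is over gadget edges. Let $g_j:=C_0\gamma_j$, with $C_0$ fixed in Step 5. Define $F_0:=0$ and

$$
2F_{j+1}r_{j+1}:=F_jr_j+C_1r_j^2+C_2g_j^2r_j. \tag{19}
$$

The flow $\delta$ carries $F_jw$ into each entry on level $j\ge1$. On a path of level $J$, it carries $(F_J+kr_J)w$ from the $k$-th node to the next. On an anchor path of level $j$, it carries a vector $t_j$ away from the anchor.

Inside a gadget of level $j$, we take $\delta=\delta^\parallel+\delta^\perp$, where

$$\delta_{pp'}^\parallel:=-\frac{g_j^2}{\rho}\frac{p-p'}{|p-p'|}.$$

Conservation requires that $\delta^\perp$ have the divergence

$$
b_p:=r_jp+F_jw\,\mathbf 1_{\rm entry}(p)-2F_{j+1}w\,\mathbf 1_{\rm exit}(p)-t_j\mathbf 1_{\rm anchor}(p)-\operatorname{div}_p\delta^\parallel.
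$$

Choose $t_j$ so that $\sum_pb_p=0$. Since the anchor is the point $0$, (19) gives

$$
r_j\sum_p\langle b_p,p\rangle=C_1r_j^2+F_jr_j-2F_{j+1}r_{j+1}+C_2g_j^2r_j=0.
$$

So (16) holds, and Step 2 provides a perpendicular flow $\delta^\perp$. By linearity,

$$
|t_j|,\ \max_e|\delta_e^\perp|\ \le\ C_3(r_j+F_j+F_{j+1}+g_j^2), \tag{20}
$$

where $C_3$ depends only on the gadget and on $\rho$.

**Step 5: capacities.** Set $C_4:=4C_1+1$ and $C_0:=C_3(2+3C_4)$. Then choose $\kappa$ so small that

$$10C_2C_0^2\kappa\le1,\qquad C_0^2\kappa\le1,\qquad(C_0+C_4+1)\kappa\le\rho.$$

Multiply (19) by $2^j$ and telescope. Since $2^jr_j=\beta^2/\gamma_j$, the bounds (18) give

$$
2^jF_jr_j\le4C_1\beta^2+C_2C_0^2\beta^2\sum_k\gamma_k\le C_4\beta^2.
$$

Thus $0\le F_j\le C_4\gamma_j$ for all $j$. We also have $r_j\le\gamma_j$, $\gamma_{j+1}\le2\gamma_j$ and $g_j^2\le\gamma_j$. The right side of (20) is therefore at most $C_0\gamma_j=g_j\le\rho$.

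By (15), $y_e+\delta_e\in D$ on gadget edges. On every other edge, $y_e=0$ and $|\delta_e|\le\max\{C_0,C_4+1\}\kappa\le\rho$, so the same holds there.

**Step 6: conclusion.** By (3), the labels $x+\operatorname{div}y$ have the solution $x$. The flow $y+\delta$ is aligned with the zero signal, so the labels $\operatorname{div}(y+\delta)$ have the solution zero. The two label vectors differ only at the far ends of the paths. These are at distance greater than $K$ from the entry on level $0$, where the two solutions differ by $|r_0w|=\beta$.

The network has at most $C_52^JK$ nodes, for a constant $C_5$. Take the largest $J$ with $C_52^JK\le n$, and the largest power of two $\beta$ with

$$\beta\le\kappa\min\big\{1,\sqrt{2^J/(K+1)}\big\}.$$

For $K\le n^{2/3}$ and large $n$, we have $2^{3J}\ge n/(2C_5)^3\ge8K$. This gives $J\ge1$ and $\beta\ge\kappa2^{-J}$, so (17) holds. Finally, $2^J\ge n/(2C_5K)$ shows that $\beta$ is at least a constant times $\min\{1,\sqrt n/K\}$. ∎
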